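# Static Verification of Graph-structured Data under Identification Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmetaj, Calvanese, Ortiz and Šimkus showed that it is coNExpTime-complete to decide whether an update of graph-structured data preserves, on all finite instances, constraints written in the description logic $\mathcal{ALCHOIQ}br$. They left open whether decidability extends to identification constraints. We show that it does when each component of an identifier is a single role, which may be complex and need not be functional. There may be any number of such constraints, with any number of components, both among the integrity constraints and in the conditions of updates. The resulting problem is Ackermann-complete, and hardness holds already for identifiers with at most two components and an update that inserts one label. If a component may be a composition of two roles, the problem is undecidable, even when each identifier also has a component that is a single role.

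## 1 Introduction

Graph-structured data (GSD) can be viewed as a finite interpretation of a description logic (DL), and a DL knowledge base (KB) as a set of integrity constraints on it. When the data changes, one would like to know in advance that an update cannot break these constraints. This is the *static verification* problem. Ahmetaj, Calvanese, Ortiz and Šimkus [1] proved it coNExpTime-complete for conditional insertions and deletions and for $\mathcal{ALCHOIQ}br$, a DL with nominals, inverse roles, counting and Boolean operations on roles.

That logic has no composite keys. It cannot say, for instance, that a booking is determined by its room and its time slot. In DLs, such statements are called *identification constraints* (IdCs) [7]. The conclusions of [1] ask for an extension of the decidability results to IdCs, with the tree-based IdCs of [8] as an example. The known positive results on IdCs in expressive logics [6, 7, 13] do not answer this, because they exclude nominals. Nominals are how an update refers to the objects it changes.

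We answer the question in three parts.

- Static verification is **decidable** for $\mathcal{ALCHOIQ}br$ with IdCs whose components are arbitrary roles of the logic.
- It is **Ackermann-complete**. In particular, the route taken in [1], a translation into two-variable logic with counting, has no primitive recursive counterpart here.
- It is **undecidable** for path-based IdCs, and hence for tree-based ones. This holds for paths of length two, and under the locality condition that makes such IdCs harmless in the logics of [6].

The reduction from verification to finite satisfiability is that of [1]. The new results are a small model theorem and the lower bounds. Their proofs are in the appendix.

## 2 An Expressive DL with Identification Constraints

Let $A$ range over concept names, $p$ over role names, and $t,t'$ over individual names and variables. *Roles* and *concepts* are given by

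$$r ::= p \mid r^- \mid \{(t,t')\} \mid r\cup r \mid r\setminus r \mid r|_C$$

$$C ::= A \mid \{t\} \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid \exists r.C \mid \forall r.C \mid {\le}n\,r.C \mid {\ge}n\,r.C .$$

Numbers are written in binary. The semantics is the usual one, where $r|_C$ consists of the pairs in $r$ whose second element is in $C$. There is no unique name assumption. This is the syntax of [1], except that we allow inverses of complex roles. Our lower bounds do not use them.

**Definition 1.** An *IdC* is an expression $\mathsf{id}(C;r_1,\dots,r_l)$ with $l\ge1$. An interpretation $\mathcal I$ *violates* it if there are distinct $x,x'\in C^{\mathcal I}$ and elements $y_1,\dots,y_l$ with $(x,y_i),(x',y_i)\in r_i^{\mathcal I}$ for all $i$. Otherwise $\mathcal I$ satisfies it.

A *formula* is a Boolean combination of concept inclusions, role inclusions, assertions $t:C$ and $(t,t'):r$, and IdCs. A *KB* is a formula without variables. It is *conjunctive* if it is a conjunction of inclusions, assertions and IdCs.

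We use the complexity class Ack [18]. For a strictly increasing primitive recursive function $g$ with $g(x)>x$, put

$$F_{g,0}=g,\qquad F_{g,k+1}(x)=F_{g,k}^{\,x+1}(x),\qquad F_{g,\omega}(x)=F_{g,x+1}(x),$$

where exponents denote iteration. Ack consists of the problems decidable in time $F_{g,\omega}(p(n))$ for some primitive recursive $p$. The class does not depend on $g$, and is unaffected by nondeterminism or polynomial overhead [18, §3.2.3 and Cor. 4.3]. One may also replace $F_{g,\omega}(x)$ by $A_{x+1}(x)$, where $A_1(x)=2x$ and $A_{k+1}(x)=A_k^x(1)$ [18, Thm. 4.1]. As usual for Ack, hardness refers to primitive recursive reductions.

## 3 Updating the Data

We use the action language of [1], now with IdCs allowed in conditions.

**Definition 2.** *Basic actions* $\beta$ and *actions* $\alpha$ are given by

$$\beta ::= (A\oplus C)\mid(A\ominus C)\mid(p\oplus r)\mid(p\ominus r),\qquad \alpha ::= \varepsilon\mid\beta\cdot\alpha\mid(\mathcal K\,?\,\alpha\,[\alpha])\cdot\alpha,$$

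where $\mathcal K$ is a formula. A *ground instance* of an action results from replacing its variables by individual names.

A ground action $\alpha$ maps an interpretation $\mathcal I$ to an interpretation $S_\alpha(\mathcal I)$ with the same domain. Its steps are executed from left to right. The step $E\oplus E'$ adds the current extension of $E'$ to that of $E$, and $E\ominus E'$ removes it. The step $\mathcal K\,?\,\alpha_1[\alpha_2]$ runs $\alpha_1$ if the current interpretation satisfies $\mathcal K$, and $\alpha_2$ otherwise.

**Example 1.** The IdC $\mathsf{id}(\mathsf{Booking};\mathsf{room},\mathsf{slot})$ forbids double bookings. A booking may cover several rooms and several slots, so neither role is functional. The action $\mathsf{slot}\oplus\{(x,y)\}$ extends booking $x$ by slot $y$, and may cause a violation.

## 4 Capturing Action Effects

The regression of [1] applies to IdCs without change. Write $\mathcal K_{E\gets E'}$ for the result of replacing the name $E$ by $E'$ throughout $\mathcal K$, including inside IdCs. Put $\mathsf{TR}_\varepsilon(\mathcal K)=\mathcal K$. For the four basic actions $\beta$, obtain $\mathsf{TR}_{\beta\cdot\alpha}(\mathcal K)$ from $\mathsf{TR}_\alpha(\mathcal K)$ by the respective replacements

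$$A\gets A\sqcup C,\qquad A\gets A\sqcap\neg C,\qquad p\gets p\cup r,\qquad p\gets p\setminus r.$$

Finally, put

$$\mathsf{TR}_{(\mathcal K_1?\alpha_1[\alpha_2])\cdot\alpha}(\mathcal K)=(\neg\mathcal K_1\lor\mathsf{TR}_{\alpha_1\cdot\alpha}(\mathcal K))\land(\mathcal K_1\lor\mathsf{TR}_{\alpha_2\cdot\alpha}(\mathcal K)).$$

**Theorem 1** (after [1, Thm. 2]). *For every ground action $\alpha$, KB $\mathcal K$ and interpretation $\mathcal I$, we have $S_\alpha(\mathcal I)\models\mathcal K$ iff $\mathcal I\models\mathsf{TR}_\alpha(\mathcal K)$.*

*Proof.* Let $\beta$ be a basic action with replacement $E\gets E'$. By structural induction, the extension of a concept or role in $S_\beta(\mathcal I)$ equals the extension of its rewritten form in $\mathcal I$. The truth of an inclusion, assertion or IdC depends only on these extensions and on the individuals, which do not change. So the claim holds for $\beta$. It extends to all actions by induction on their size, since at a conditional the formula above reduces to the regression of the branch that is executed. ∎

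## 5 Static Verification

**Definition 3.** An action $\alpha$ is *$\mathcal K$-preserving* if $S_{\alpha'}(\mathcal I)\models\mathcal K$ for all ground instances $\alpha'$ of $\alpha$ and all finite models $\mathcal I$ of $\mathcal K$. The problem (SV) is to decide this, given $\alpha$ and $\mathcal K$.

**Theorem 2.** *From $\alpha$ and $\mathcal K$ one can compute, in elementary time, finitely many conjunctive KBs such that $\alpha$ is not $\mathcal K$-preserving iff one of them is finitely satisfiable.*

It remains to decide finite satisfiability. We do so by bounding the size of models.

**Theorem 3.** *There are elementary functions $g$ and $p$ such that every finitely satisfiable conjunctive KB of size $n$ has a model with at most $F_{g,\omega}(p(n))$ elements.*

A violation of an IdC typically lies on a short cycle. Without nominals, one can remove short cycles by taking many copies of a model and exchanging edges between them. With nominals, some elements cannot be copied. Moreover, an IdC can force the neighbours of these elements to use further elements that cannot be copied, and so on. We show that this process stops within Ackermannian bounds. The rest of the model can then be rebuilt from small pieces.

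The next theorem shows that the Ackermannian growth is unavoidable.

**Theorem 4.** *Finite satisfiability of conjunctive KBs is Ack-hard, even without number restrictions and with at most two components in each IdC.*

The idea is that IdCs can force values to differ. If a set has at most $t$ elements, then two of its members that both differ from the same $t-1$ members are equal. Using such equality tests on earlier sets, we build one for the next, larger set.

Together, these results give our main theorem.

**Theorem 5.** *The problem (SV) is Ack-complete for $\mathcal{ALCHOIQ}br$ with the IdCs of Definition 1. Hardness holds for KBs restricted as in Theorem 4 and an action of the form $A\oplus\{o\}$.*

*Proof.* For membership, apply Theorem 2, guess an interpretation within the bound of Theorem 3, and check it in polynomial time. For hardness, we use the reduction of [1]. With fresh $A,A',o$, a KB $\mathcal K$ is finitely satisfiable iff $A\oplus\{o\}$ does not preserve $\mathcal K\land(A'\sqsubseteq\neg A)\land(o:A')$. Now apply Theorem 4. Both directions use that Ack is closed under complement. ∎

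### 5.1 Adding Paths

A *path-based* IdC allows compositions of roles as components. It is *local* if some component is a single role [6]. Tree-based IdCs [8] generalize path-based ones. Theorem 5 does not extend to either class.

**Theorem 6.** *The problem (SV) is undecidable for $\mathcal{ALCHOIQ}br$ with local path-based IdCs of the form $\mathsf{id}(C;r_1,r_2\circ r_3)$, even for an action of the form $A\oplus\{o\}$.*

## 6 Related Work

The framework of [1] has been extended to regular path constraints [9] and adapted to SHACL [2]. Neither extension covers IdCs.

IdCs were added to expressive DLs in [7], with an ExpTime bound over arbitrary models, and local path-based IdCs followed in [6]. The closest result on finite models is due to Kourtis and Pratt-Hartmann [13]. They prove ExpTime-completeness for guarded two-variable logic with counting, a database, and keys made of one or two functional paths. Their setting is incomparable to ours: it has paths, but it has no nominals, no non-functional components, and no keys with three or more components. General path-functional dependencies make finite reasoning undecidable [19]. In the presence of nominals, keys have been studied over concrete values in DLs without inverse roles [14], and with their scope limited to named individuals [15]. To our knowledge, the decidability of finite satisfiability for $\mathcal{ALCHOIQ}$ with the IdCs of Definition 1 was open.

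Our proofs use several known ideas. Balancing local configurations and exchanging edges to remove short cycles are standard for counting logics [13, 16, 17]. Our use of the Steinitz lemma [12] follows its use in integer programming [10], and the analysis of controlled decreasing sequences follows [11, 18]. Theorem 6 combines a grid construction in the style of [3] with the spy-point technique [4].

## 7 Conclusions

Static verification for $\mathcal{ALCHOIQ}br$ remains decidable with IdCs whose components are roles, and it is then Ackermann-complete. Paths of length two make it undecidable. Both lower bounds use non-functional components. We have not determined the exact complexity when all components are functional roles, nor whether functional paths can be added without losing decidability.

## Appendix

### Proof of Theorem 2

Let $\alpha^*$ result from $\alpha$ by replacing its variables by distinct fresh individuals. These can be interpreted arbitrarily, so $\alpha^*$ can imitate every ground instance. By Theorem 1, $\alpha$ is not $\mathcal K$-preserving iff $\mathcal K\land\neg\mathsf{TR}_{\alpha^*}(\mathcal K)$ is finitely satisfiable.

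Put this KB into disjunctive normal form. Replace each negated atom as follows, with fresh individuals $o,o',o_i$ each time.

| Negated atom | Replacement |
|---|---|
| $t:C$ | $t:\neg C$ |
| $(t,t'):r$ | $(t,t'):\{(t,t')\}\setminus r$ |
| $C\sqsubseteq C'$ | $o:C\sqcap\neg C'$ |
| $r\sqsubseteq r'$ | $(o,o'):r\setminus r'$ |
| $\mathsf{id}(C;r_1,\dots,r_l)$ | $o:C\sqcap\neg\{o'\}$, $o':C$, and $(o,o_i):r_i$, $(o',o_i):r_i$ for all $i$ |

This preserves finite satisfiability of each disjunct, and the disjuncts are the required KBs. ∎

### Proof of Theorem 3

Let $\mathcal I$ be a finite model, with domain $\Delta$, of a conjunctive KB $\mathcal K$ of size $n$. We read $\exists$ and $\forall$ as number restrictions, and let $c=2^{n+1}$, which exceeds every number involved.

**Step 1: A sparse graph.** An element is *named* if it interprets an individual of $\mathcal K$. The *type* of $x$ records the subconcepts of $\mathcal K$ that contain $x$, the individuals of $\mathcal K$ that denote $x$, and the role names of $\mathcal K$ that contain $(x,x)$.

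For $x\ne y$, the *kind* $\kappa(x,y)$ records the types of $x$ and $y$, the role names of $\mathcal K$ containing $(x,y)$, and those containing $(y,x)$. We call $x$ and $y$ *neighbours* if such a role name exists or both are named. For every role $r$ occurring in $\mathcal K$, types determine which pairs $(x,x)$ are in $r^{\mathcal I}$, kinds determine which pairs of neighbours are, and no other pairs are.

For each kind $\kappa$, let each element $x$ *select* $c$ of its neighbours $y$ with $\kappa(x,y)=\kappa$, or all of them if there are fewer. If it selects $c$, it is *saturated* for $\kappa$. Let $G$ be the graph that joins two elements when at least one selects the other. Any two named elements are joined in $G$.

If $y$ selects $x$ but $x$ does not select $y$, we call the edge an *arc* $y\to x$. Then $x$ is saturated for $\kappa(x,y)$.

A *slot* is a pair of a kind and a number in $\{1,\dots,c\}$. The number $m$ of possible slots is elementary in $n$. Assign the arcs leaving $y$ to distinct slots of their kinds, and write $f_j(y)=x$ if $y\to x$ has slot $j$.

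A *pattern* is a partial map from slots to $\Delta$. Thus $f(y)\colon j\mapsto f_j(y)$ is a pattern. For a pattern $\sigma$ and a slot $j$, put

$$\mathrm{Tg}(\sigma,j)=\{f_j(y)\mid \sigma\subseteq f(y),\ j\in\operatorname{dom}f(y)\}.$$

We use the following elementary functions of $n$ and $k$:

$$a=n(k+1)^n,\quad s=k(m+a),\quad D=m+s+a,$$
$$L=m(m+1)^{2k},\quad b=(2LD+1)^L,\quad \theta(k)=k+sb.$$

Fix a sufficiently large, strictly increasing elementary function $g$, independent of $\mathcal K$. In particular, $g(k)$ exceeds $k+\theta(k)$ and $m(k+1)^{2m}$ whenever $k\ge n$. Let $e=m(m+1)$.

**Step 2: The core.**

**Lemma A.** *There are a set $H\subseteq\Delta$ containing the named elements, with $|H|\le F_{g,e}(g(n))$, and patterns $\pi(y)\subseteq f(y)$ with values in $H$, such that the following holds. For every $y\in\Delta$ and $j\in\operatorname{dom}f(y)\setminus\operatorname{dom}\pi(y)$, more than $\theta(|H|)$ elements $x\in\mathrm{Tg}(\pi(y),j)$ satisfy $\pi(x)\subseteq\pi(f_j(y))$.*

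*Proof.* We run a process that enlarges $H$ and the patterns $\pi(y)$. For each pair $q=(\sigma,j)$ with $j\notin\operatorname{dom}\sigma$, it also maintains a set $Z_q\subseteq H$. Initially $H$ is the set of named elements, and all $\pi(y)$ and $Z_q$ are empty. The invariant is

$$f_j(y)\notin Z_{(\pi(y),j)}\quad\text{for all }y\text{ and all }j\in\operatorname{dom}f(y)\setminus\operatorname{dom}\pi(y).$$

Let $Q$ be the set of pairs $(\sigma,j)$ such that $\sigma$ has been equal to some $\pi(y)$ initially or at the end of a round. Let $M_q$ be the set of $\subseteq$-minimal members of $\{\pi(x)\mid x\in\mathrm{Tg}(q)\setminus Z_q\}$.

In a round, choose $q\in Q$ and $\tau\in M_q$ such that

$$B=\{x\in\mathrm{Tg}(q)\setminus Z_q\mid\pi(x)=\tau\}$$

has at most $\theta(|H|)$ elements. Add $B$ to $Z_q$ and to $H$. Then, as long as some $y,j$ violate the invariant, add $j\mapsto f_j(y)$ to $\pi(y)$.

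Suppose no round is possible. Let $y,j$ be as in the lemma and $q=(\pi(y),j)$. By the invariant, $f_j(y)\in\mathrm{Tg}(q)\setminus Z_q$, so $\pi(f_j(y))$ contains some $\tau\in M_q$. More than $\theta(|H|)$ elements of $\mathrm{Tg}(q)$ have pattern $\tau$, as required.

It remains to bound the process. Let $\mathbf u_q\in\mathbb N^{m+1}$ count the members of $M_q$ of sizes $0,\dots,m$. The set $\mathrm{Tg}(q)\setminus Z_q$ only shrinks, and patterns only grow. So a pattern that enters $M_q$ strictly contains a former member, which must have left $M_q$. Hence, whenever $M_q$ changes, $\mathbf u_q$ decreases lexicographically.

For the chosen pair $q$, the pattern $\tau$ leaves $M_q$. Indeed, an element that remains in $\mathrm{Tg}(q)\setminus Z_q$ and has pattern $\tau$ after the round would, by minimality, have had it before, and would belong to $B$.

Call $|\sigma|$ the *level* of $(\sigma,j)$, and let $\mathbf w_l$ be the sum of the $\mathbf u_q$ over all $q\in Q$ of level $l$. If a round chooses $(\sigma,j)$, only elements whose pattern was $\sigma$ change their pattern. So all pairs that enter $Q$ have level greater than $|\sigma|$. It follows that $(\mathbf w_0,\dots,\mathbf w_{m-1})\in\mathbb N^e$ decreases lexicographically in every round. After $t$ rounds we have $|H|\le g^t(n)$, and the entries of this vector are at most $m(|H|+1)^{2m}\le g^t(g(n))$.

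Finally, consider a strictly decreasing lexicographic sequence of length $\ell$ in $\mathbb N^i$ whose $t$-th member, counting from $0$, has entries at most $g^t(x)$. We claim that $g^\ell(x)\le F_{g,i}(x)$. For $i=0$ we have $\ell\le1$. For $i+1$, split the sequence into at most $x+1$ runs with constant first coordinate, and apply the induction hypothesis to each run in turn. Taking $i=e$ and $x=g(n)$ gives the bound on $|H|$. ∎

Fix $H$ and $\pi$ as in Lemma A, and let $k=|H|$.

**Step 3: Firm and loose edges.** Call $y$ *active at* $x$ if, for some $\mathsf{id}(C;r_1,\dots,r_l)$ in $\mathcal K$, we have $y\in C^{\mathcal I}$ and $y$ has an $r_i$-successor in $H\cup\{x\}$ for every $i$. The IdC and the tuple of successors determine $y$. So at most $a$ elements are active at $x$.

An element $y\notin H$ is *special* if it is joined in $G$ to some $z\in H$ such that $z$ selects $y$ or $y$ is active at $z$. There are at most $s$ special elements.

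An arc $y\to f_j(y)$ is *loose* if all of the following hold:

- $y$ is neither in $H$ nor special;
- $j\notin\operatorname{dom}\pi(y)$;
- $y$ is not active at $f_j(y)$.

All other edges of $G$ are *firm*. For $y\notin H$, let $\mathrm{col}(y)$ be the set of pairs $(z,\kappa(y,z))$ such that $z\in H$ is joined to $y$ by a firm edge. If $y$ is not special, these edges are exactly the arcs listed in $\pi(y)$.

An element $x\notin H$ has at most $D$ firm edges to elements outside $H$. Indeed, the other end of such an edge is selected by $x$, is special, or is active at $x$.

**Step 4: Blocks.** Direct each firm edge outside $H$ arbitrarily. Give the edge from $x$ to $y$ the *label* $(\kappa(x,y),\mathrm{col}(x),\mathrm{col}(y))$. There are at most $L$ labels. A subset of $\Delta\setminus H$ is *balanced* if, for every label, its elements carry as many tails as heads of edges with that label. The whole set $\Delta\setminus H$ is balanced.

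The Steinitz lemma [12] says that vectors in $\mathbb R^L$ with maximum norm at most $D$ and sum zero can be ordered so that all partial sums have maximum norm at most $LD$. Apply it to the vectors that count tails minus heads at each element. In a balanced set with more than $b$ elements, two nonempty partial sums coincide, so the set splits into two smaller balanced sets. Hence $\Delta\setminus H$ can be partitioned into balanced *blocks* of size at most $b$.

Let $U$ be the union of the blocks that contain a special element. Then $|H\cup U|\le\theta(k)$. Call the elements outside $H\cup U$ *free*.

The *request* of a loose arc $y\to f_j(y)$ is $(\pi(y),j,\pi(f_j(y)))$. By Lemma A, for each request $(\sigma,j,\tau)$ we can fix a free element $x\in\mathrm{Tg}(\sigma,j)$ with $\pi(x)\subseteq\tau$. We call it the *substitute* for that request.

Let $W$ be the union of the blocks of all substitutes and, for each label that occurs at a free element, the block of one such element. Then $W$ is balanced, consists of free elements, and has size at most $b\,(m(k+1)^{2m}+L)$.

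**Step 5: The small interpretation.** Put

$$\rho=2m(|W|+1),\qquad E=D+m+\rho+1,\qquad N=|U|+2E^4+1.$$

The domain of $\mathcal J$ consists of $H$, $U$, and $N$ disjoint copies of $W$. Write $\bar u$ for the original of $u$, so that $\bar u=u$ on $H\cup U$. Individuals of $\mathcal K$ are interpreted as in $\mathcal I$. Each $u$ takes its concept names and self-loops from $\bar u$. Role names between distinct elements are given by the kinds of the following edges.

1. Keep all firm edges inside $H$ and inside $U$. For $u\notin H$ and $(z,\kappa)\in\mathrm{col}(\bar u)$, join $u$ to $z$ with kind $\kappa$.
2. Give each $u\in U$ a half-edge for each of its firm edges to a free element. Give each copy $u$ a half-edge for each firm edge of $\bar u$ outside $H$. Half-edges keep their label and their status as tail or head. Match tails with heads of the same label, and give each resulting edge the kind in its label.
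3. For each $u\notin H$ and each loose arc leaving $\bar u$, send an edge of the same kind from $u$ to a copy of the substitute for the request of this arc.

The matching in (2) exists because $U$ and $W$ are balanced. By the choice of $W$, every label that occurs in (2) occurs on at least $N$ edges. In all cases, the kind of an edge agrees with the types of the originals of its ends.

Call the edges in (2) and (3) *new*, and let $\Gamma$ be the multigraph of all edges outside $H$. We make the choices so that

$$\text{no new edge lies on a cycle of length at most 4 in }\Gamma.\tag{$*$}$$

Loops and parallel edges count as cycles here, so $(*)$ also ensures that $\mathcal J$ is well defined.

Before adding the edges of (3), choose the matching in (2) so that the numbers of cycles of lengths $1,2,3,4$ form a lexicographically least vector. Suppose some new edge $(u,v)$ lies on a cycle of length $\ell\le4$, and take $\ell$ least. At most $2(D+1)^4<N$ edges have an end within distance 3 of $\{u,v\}$. So there is a new edge $(u',v')$ with the same label whose ends are at distance at least 4 from both $u$ and $v$.

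Replace these two edges by $(u,v')$ and $(u',v)$. A cycle through a replacement edge either contains an old path between $\{u,v\}$ and $\{u',v'\}$, or contains both replacement edges and an old path from $u$ to $v$ that avoids the edge $(u,v)$. Its length is at least 5 in the first case and at least $\ell+1$ in the second. We have destroyed a cycle of length $\ell$ and created only longer ones, a contradiction.

Now add the edges of (3) one at a time. Always choose a copy that has received fewer than $\rho$ such edges and is at distance at least 4 from the sender. There are at most $mN(|W|+1)$ edges to add, so the first condition excludes at most $N/2$ copies. Degrees stay below $E$, so the second excludes at most $E^3<N/2$. Thus a choice always exists, and $(*)$ holds.

The construction has the following property.

> $(**)$ For each $u\notin H$ there is a map $\varphi_u$ from the neighbours of $u$ in $\Gamma$ to the neighbours of $\bar u$ in $\mathcal I$ such that $\kappa(\bar u,\varphi_u(v))$ is the kind of $(u,v)$, and $\kappa(\varphi_u(v),z)=\kappa$ for all $(z,\kappa)\in\mathrm{col}(\bar v)$. This map is injective on the neighbours that do not send an edge of (3) to $u$.

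For edges of (1) and (2), take the other end of the firm edge of $\bar u$ from which the edge or half-edge came.

If $u$ sends an edge of (3) to $v$, take the target $x$ of the corresponding loose arc. This works because $\bar v$ is not special and $\pi(\bar v)\subseteq\pi(x)\subseteq f(x)$. So far, distinct edges at $u$ use distinct edges at $\bar u$, which gives the injectivity.

If $v$ sends an edge of (3) to $u$ for slot $j$, then $\bar u\in\mathrm{Tg}(\pi(\bar v),j)$. Take any $y$ with $f_j(y)=\bar u$ and $\pi(\bar v)\subseteq f(y)$. This works because $\bar v$ is again not special.

**Step 6: Inclusions and assertions.** Every edge selected by $\bar u$ has exactly one counterpart at $u$, of the same kind. For $u\in H$, this uses that special elements lie in $U$. Every further edge at $u$ has the kind of some arc into $\bar u$, so $\bar u$ is saturated for it. Hence $u$ and $\bar u$ have the same number of neighbours of each kind, counted up to $c$.

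A simultaneous induction on the concepts and roles of $\mathcal K$ now gives:

- $u\in C^{\mathcal J}$ iff $\bar u\in C^{\mathcal I}$;
- $(u,u)\in r^{\mathcal J}$ iff $(\bar u,\bar u)\in r^{\mathcal I}$;
- for $u\neq v$, $(u,v)\in r^{\mathcal J}$ iff they are joined by an edge whose kind prescribes $r$.

Nominals and singleton roles are preserved because named elements are not copied and remain pairwise joined. Every type and edge kind of $\mathcal J$ occurs in $\mathcal I$, so $\mathcal J$ satisfies the inclusions and assertions of $\mathcal K$.

**Step 7: IdCs.** Suppose $x\ne x'$ and $y_1,\dots,y_l$ violate an IdC of $\mathcal K$ in $\mathcal J$. Note that every edge with an end in $H$ has the same kind as the pair of originals of its ends.

If $x,x'\in H$, then $x,x',\bar y_1,\dots,\bar y_l$ is a violation in $\mathcal I$.

If $x\notin H$ and $x'\in H$, replace $x$ by $\bar x$ and each $y_i\notin H\cup\{x\}$ by $\varphi_x(y_i)$. By $(**)$ this is a violation in $\mathcal I$, since $\bar x\notin H$.

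So let $x,x'\notin H$, and put $Y=\{y_1,\dots,y_l\}\setminus H$. There are four cases.

- *$Y$ is empty.* Then $\bar x=\bar x'$, since $\mathcal I$ satisfies the IdC. Also $\bar x$ is joined to $y_1\in H$ and is active at it. So $\bar x$ is special and is not copied, contradicting $x\ne x'$.
- *$Y$ is a nonempty subset of $\{x,x'\}$.* Then $x$ and $x'$ are joined. Replacing $x$ by $\bar x$ and $x'$ by $\varphi_x(x')$ gives a violation in $\mathcal I$.
- *$Y=\{y\}$ with $y\notin\{x,x'\}$.* If $x$ sent an edge of (3) to $y$, then $\bar x$ would be active at the target of the corresponding loose arc, which is impossible. The same holds for $x'$. So $\varphi_y(x)\ne\varphi_y(x')$. These two elements, with $\bar y$ in place of $y$, give a violation in $\mathcal I$.
- *$|Y|\ge2$ and $Y\not\subseteq\{x,x'\}$.* Every edge of $\Gamma$ used by the violation then lies on a triangle or a 4-cycle. By $(*)$, none is new. So the violation lies in $H\cup U$ and is present in $\mathcal I$.

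Thus $\mathcal J\models\mathcal K$. We may assume that $\mathcal K$ mentions an individual, so that the domain is nonempty. Its size $k+|U|+N|W|$ is elementary in $n$ and $k$, and so at most $g(\max(n,k))$ by the choice of $g$. By Lemma A, this is at most $F_{g,e+1}(g(n))\le F_{g,\omega}(e+g(n))$. ∎

### Proof of Theorem 4

A *domino system* is a finite set of tiles with a horizontal and a vertical compatibility relation. A tiling of the torus $\mathbb Z_s^2$ has *initial condition* $w$ if its bottom row begins with the word $w$. We use the following consequence of [5, Thm. 6.1.2].

**Fact.** *For every Turing machine $M$, in a one-tape normal form attainable with polynomial overhead, there are a domino system and a linear-time map $x\mapsto w_x$ with the following properties. If $M$ accepts $x$ within time and space $t_0$, then every torus $\mathbb Z_s^2$ with $s\ge t_0+2$ has a tiling with initial condition $w_x$. If $M$ does not accept $x$, then no torus with $s\geq 2$ has one.*

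Given a domino system, a word $w$ and $n\ge1$, put $d=2n$. We construct a conjunctive KB in polynomial time, and show that for some number $T\ge A_n(n)$:

- (a) if the KB has a finite model, then some torus has a tiling with initial condition $w$;
- (b) if $\mathbb Z_T^2$ has such a tiling, then the KB has a finite model.

For a problem in Ack, we can choose $n$ primitive recursively so that $A_n(n)$ exceeds the time and space of its machine by at least 2. The Fact then gives the theorem.

**Registers, stores and wires.** Every role name $p$ below is made functional by $\mathsf{id}(\top;p^-)$, and we write $p(u)$ for its value at $u$. Injectivity is expressed by $\mathsf{id}(\top;p)$. The inclusion $p^-|_C\sqsubseteq q^-$ says that $q(u)=p(u)$ for all $u\in C$ at which $p$ is defined. The remaining conditions stated in words are plain concept inclusions or assertions.

Take pairwise disjoint concept names $N_1,\dots,N_d$, whose instances are called *nodes*. A *word* is a tuple in $N_1\times\dots\times N_l$, with $0\le l\le d$.

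A *register* $R$ consists of role names $R_1,\dots,R_d$. The values of $R_i$ lie in $N_i$, and $R_i(u)$ is defined whenever $R_{i+1}(u)$ is. The defined values form a word $R(u)$, and "$|R|=l$" is expressible as a concept. The registers are $X,Y,J,U^1,U^2,V^1,V^2$.

A *store* $S$ consists of concept names $S_1,\dots,S_d$ and role names $\mathit{own}_{S,1},\dots,\mathit{own}_{S,d}$. With one further role name $\mathit{val}$, shared by all stores, we require

$$S_{i+1}\sqsubseteq S_i,\qquad S_i\sqsubseteq\neg N_i,\qquad \mathsf{id}(\top;\mathit{own}_{S,i},\mathit{val}).$$

The stores are $\mathsf{Par},\mathsf{Fst},\mathsf{Snd},\mathsf{Thd}$. The $i$-th *fibre* of $(a,S)$ is the set of $\mathit{own}_{S,i}$-predecessors of $a$. Intuitively, $(a,S)$ holds a word, and $a\in S_i$ says that this word has an $i$-th letter. That letter is the one candidate missing from the $\mathit{val}$-values of the fibre.

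A *wire* $(e,R,S,l)$, where $e$ is a role name and $0\le l\le d$, stands for the following axioms for all $1\le i\le l$:

$$\exists e.S_i\equiv\exists e.\top\sqcap\exists R_i.\top,\tag{W1}$$

$$\mathsf{id}(\top;\ e^-\cup R_i^-,\ \mathit{own}_{S,i}^-\cup\mathit{val}^-).\tag{W2}$$

If $e(u)=a$, we say that $(u,R)$ is *wired to* $(a,S)$ with length $l$. A wire of length $d$ is *full*, and we write it $(e,R,S)$.

**The KB.** It consists of the axioms above and the following.

**(K1) Tags.** The role $\mathit{me}$ is injective, and its range is the set of nodes. The elements of its domain are *tags*. We require $\mathsf{Par}_i\equiv N_{i+1}\sqcup\dots\sqcup N_d$. We add the wire $(\mathit{me},X,\mathsf{Par})$, and the wires $(R_i,R,\mathsf{Par},i-1)$ for all registers $R$ and all $i$.

**(K2) Entries.** The instances of a concept name $\mathsf{Ent}$ are *entries*.

- Every entry has $|X|<d$ and an $\mathit{rd}$-value. Every $\mathit{rd}$-value is that of some entry, and $\mathsf{id}(\mathsf{Ent};\mathit{rd})$ holds.
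- The individuals $\mathit{first}$ and $\mathit{last}$ are entries. An entry has empty $X$ iff it is $\mathit{first}$.
- Every entry other than $\mathit{first}$ has a $\mathit{pred}$-value. The role $\mathit{pred}$ is injective, and its values are $\mathit{rd}$-values of entries other than $\mathit{last}$.
- If $u$ is an entry and $X_{i+1}(u)$ is defined, then $Y_i(u)=X_i(u)$.
- For $1\le l<d$, we require $\mathsf{id}(\mathsf{Ent}\sqcap|X|{=}l;\,X_l)$.
- We add the wires $(\mathit{rd},X,\mathsf{Fst})$, $(\mathit{rd},Y,\mathsf{Snd})$ and $(\mathit{pred},Y,\mathsf{Fst})$.

**(K3) Bounds on tags.** At most one tag has empty $X$, as expressed with a nominal. Every other tag has an $\mathit{rd}$-value. The values of a role $\mathit{lab}$ are nodes, and we add the wire $(\mathit{lab},Y,\mathsf{Par})$. For $1\le l<d$, let $C_l$ be the concept of tags with $|X|=l$. We require $\mathsf{id}(C_l;X_l,\mathit{lab})$ and $\mathsf{id}(C_l\sqcap\neg\exists\mathit{lab}.\top;X_l)$.

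**(K4) Walkers.** The instances of a further concept name are *walkers*.

- Every element of $S_i$ has a $\mathit{for}_{S,i}$-predecessor. The roles $\mathit{for}_{S,i}$ have pairwise disjoint domains. An element with a $\mathit{for}_{S,i}$-value is a walker with $|J|=i-1$, $X=J$, and no $\mathit{in}$-value.
- A walker with nonempty $X$ has values for $\mathit{rd}$, for $\mathit{out}$, and for some $\mathit{own}_{S,i}$.
- If $\mathit{own}_{S,i}(u)$ is defined, then it lies in $S_i$, $|J(u)|=i-1$, and $\mathit{val}(u)$ is defined and is a node.
- The role $\mathit{out}$ is injective, and every $\mathit{out}$-value is the $\mathit{in}$-value of a walker.
- We add the wires $(\mathit{for}_{S,i},J,S,i-1)$, $(\mathit{own}_{S,i},J,S,i-1)$, $(\mathit{val},J,\mathsf{Par})$, $(\mathit{out},J,\mathsf{Fst})$, $(\mathit{in},J,\mathsf{Fst})$, $(\mathit{out},Y,\mathsf{Snd})$ and $(\mathit{in},X,\mathsf{Snd})$.

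**(K5) Stores are used.** Every element of $S_1$ has an $e$-predecessor for some full wire $(e,R,S)$.

**(K6) The grid.** The instances of a further concept name are *points*, and the individual $\mathit{origin}$ is a point.

- On points, $U^1,U^2,V^1,V^2$ have length $d$, and $\mathit{top}$ has the value $\mathit{rd}(\mathit{last})$. For these four registers $R$, we add the wire $(\mathit{top},R,\mathsf{Fst},d-1)$.
- An IdC says that points are identified by $U^1_d$ and $U^2_d$.
- For $i\in\{1,2\}$, the roles $\mathit{fw}_i$ and $\mathit{bw}_i$ are injective, have the set of points as their domain, and have the same range. So $\mathit{bw}_i(h_i(u))=\mathit{fw}_i(u)$ defines a permutation $h_i$ of the points.
- For $\{i,j\}=\{1,2\}$, we add the wires $(\mathit{fw}_i,V^i,\mathsf{Fst})$ and $(\mathit{bw}_i,U^i,\mathsf{Fst})$. For both $e\in\{\mathit{fw}_i,\mathit{bw}_i\}$, we add $(e,U^j,\mathsf{Snd})$ and $(e,V^j,\mathsf{Thd})$.
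- Each point carries exactly one tile. Tiles are horizontally compatible along $h_1$ and vertically compatible along $h_2$, and $w$ is spelled along $h_1$ from $\mathit{origin}$. This is expressed with concepts $\forall\mathit{fw}_i.\forall\mathit{bw}_i^-.C$.

**Proof of (a).** Fix a finite model. For a word $v$, let $\mathrm{ch}(v)$ be the set of nodes whose tag $u$ has $X(u)=v$. We first observe:

> (Sep) If $(u,R)$ is wired to $(a,S)$ with length at least $i$, and $a\in S_i$, then $R_i(u)$ is defined and is not the $\mathit{val}$-value of a member of the $i$-th fibre of $(a,S)$.

It is defined by (W1), and it differs from $a$ because $S_i$ and $N_i$ are disjoint. If it were $\mathit{val}(u')$ for a member $u'$ of the fibre, then $a$ and $R_i(u)$ would violate (W2), with witnesses $u$ and $u'$.

Call a word $v$ of length $l<d$ *sound* if the following holds. Whenever $(u,R)$ and $(u',R')$ are wired to the same $(a,S)$ with lengths greater than $l$, $a\in S_{l+1}$, and both $R(u)$ and $R'(u')$ begin with $v$, we have $R_{l+1}(u)=R'_{l+1}(u')$. Call a word *safe* if all its proper prefixes are sound. Induction along the word, using (W1), gives:

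> (Tr) Let $v$ be safe, and let $(u,R)$ and $(u',R')$ be wired to the same $(a,S)$ with lengths at least $|v|$. If $R(u)$ begins with $v$, so does $R'(u')$. If both wires are full and $R(u)=v$, then $R'(u')=v$.

The tag of a node in $N_i$ has $|X|=i-1$, by (W1). Applying (Tr) to the store $\mathsf{Par}$ therefore gives:

> (Ch) Let $v$ be safe. If $R(u)$ properly extends $v$, its next letter is in $\mathrm{ch}(v)$. If $Y(u)=v$ and $\mathit{lab}(u)$ is defined, then $\mathit{lab}(u)\in\mathrm{ch}(v)$. If $u$ belongs to a fibre and $J(u)=v$, then $\mathit{val}(u)\in\mathrm{ch}(v)$.

Map each entry $u\ne\mathit{first}$ to the entry whose $\mathit{rd}$-value is $\mathit{pred}(u)$. This map is injective and misses $\mathit{last}$. By finiteness, iterating it from $\mathit{last}$ reaches $\mathit{first}$. We obtain distinct entries $e_1=\mathit{first},\dots,e_\ell=\mathit{last}$ with $\mathit{pred}(e_t)=\mathit{rd}(e_{t-1})$. Put $v_t=X(e_t)$.

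**Lemma B.** *For every $t\le\ell$:*

1. *$v_t$ is safe;*
2. *if $t\ge2$, $X(u)=v_t$ and $\mathit{rd}(u)$ is defined, then $Y(u)=v_{t-1}$;*
3. *$|\mathrm{ch}(v_t)|\le t$;*
4. *$v_t$ is sound.*

*Proof.* We use induction on $t$. For $t=1$ the word is empty, so (1) and (2) are trivial and (3) holds by (K3).

Let $t\ge2$. By (Tr), $Y(e_t)=v_{t-1}$. By (K2), every proper prefix of $v_t$ is then a prefix of $v_{t-1}$, which is safe and sound. This proves (1).

For (2), the entry with the same $\mathit{rd}$-value as $u$ has $X=v_t$ by (Tr). It is $e_t$ by the IdCs of (K2). Applying (Tr) to $\mathsf{Snd}$ gives $Y(u)=v_{t-1}$.

For (3), consider the tags with $X=v_t$. By (K3), at most one has no $\mathit{lab}$-value, and the others have distinct ones. By (2) and (Ch), these values lie in $\mathrm{ch}(v_{t-1})$, which has at most $t-1$ elements.

We prove (4) for all $t\ge1$. Let $i=|v_t|+1$. Let $\mathcal C$ be the set of pairs $(a,S)$ with $a\in S_i$ to which some register value beginning with $v_t$ is wired with length at least $i-1$. By (Tr), every value wired to such a pair with length at least $i-1$ begins with $v_t$.

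Consider the $i$-th fibre of a pair in $\mathcal C$. Its members have $J=v_t$. So their $\mathit{val}$-values, which are distinct, lie in $\mathrm{ch}(v_t)$. By (K5), (Sep) and (Ch), these values miss some element of $\mathrm{ch}(v_t)$. Thus the fibre has at most $t-1$ members.

On the other hand, for each $(a,S)\in\mathcal C$ choose a $\mathit{for}_{S,i}$-predecessor $u_t$ of $a$. It has $J=X=v_t$. By (K4), (2) and (Tr), it starts a chain of walkers $u_t,u_{t-1},\dots,u_1$ with

$$\mathit{in}(u_{j-1})=\mathit{out}(u_j),\qquad J(u_j)=v_t,\qquad X(u_j)=v_j.$$

Distinct pairs have distinct first walkers. A walker has at most one predecessor in such chains, and a first walker has none. So the chains are disjoint and have no repetitions.

Each of $u_t,\dots,u_2$ has nonempty $X$ and so belongs to a fibre. Since its $J$-value is $v_t$, this is the $i$-th fibre of a pair in $\mathcal C$. These fibres therefore have at least $(t-1)|\mathcal C|$ members in total. As $\mathcal C$ is finite, each has exactly $t-1$.

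Hence each fibre misses exactly one element of $\mathrm{ch}(v_t)$. By (Sep) and (Ch), this element is the $i$-th letter of every value wired to the pair with length at least $i$. So $v_t$ is sound. ∎

By the wires on $\mathit{top}$, the word $v_\ell$ has length $d-1$, and the four registers of every point begin with it. By Lemma B, their values are safe. For $\{i,j\}=\{1,2\}$ and every point $u$, (Tr) gives

$$U^i(h_iu)=V^i(u),\qquad U^j(h_iu)=U^j(u),\qquad V^j(h_iu)=V^j(u).$$

Thus $h_1h_2u$ and $h_2h_1u$ both have $U^1=V^1(u)$ and $U^2=V^2(u)$, and so they are equal. Let $s\ge\max(2,|w|)$ be a common multiple of the orders of $h_1$ and $h_2$. Assigning to $(i,j)$ the tile of $h_1^ih_2^j(\mathit{origin})$ tiles $\mathbb Z_s^2$ with initial condition $w$. This proves (a).

**Proof of (b).** Build a tree in preorder, with all leaves at depth $d$. Number the inner vertices $1,\dots,T$ as they are created, and give vertex $t$ exactly $t$ children.

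If vertex $t$ has depth $d-k$, the first number not used after completing its subtree is $\gamma_k(t)$, where

$$\gamma_1(t)=t+1,\qquad \gamma_{k+1}(t)=\gamma_k^{\,t}(t+1).$$

Here $\gamma_2(t)=2t+1$, and induction gives $\gamma_{k+1}(t)>A_k(t)$ for all $t\geq1$. Vertex $n$ has depth $n-1=d-(n+1)$. So $T\ge\gamma_{n+1}(n)-1\ge A_n(n)$.

Let $N_i$ be the set of vertices of depth $i$. The *address* of a vertex is the word formed by the path to it, without the root. Let $v_t$ be the address of vertex $t$, and let $v_0$ be empty. By preorder, every proper prefix of $v_t$ is a prefix of $v_{t-1}$, and $|v_T|=d-1$.

We now add fresh elements and say which word each store holds. The concept $S_i$ consists of the elements whose store $S$ holds a word of length at least $i$. Registers and stores that are not mentioned are empty.

- For each $t\le T$, add a *record* holding $v_t$ in $\mathsf{Fst}$ and $v_{t-1}$ in $\mathsf{Snd}$. Add an entry with $X=v_t$ and $Y=v_{t-1}$, whose $\mathit{rd}$-value is record $t$. For $t\ge2$, its $\mathit{pred}$-value is record $t-1$. Entries $1$ and $T$ are $\mathit{first}$ and $\mathit{last}$.
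- Each child of vertex $t$ holds $v_t$ in $\mathsf{Par}$ and gets a tag with $X=v_t$. For $t\ge2$, these tags have $Y=v_{t-1}$ and record $t$ as their $\mathit{rd}$-value, and $\mathit{lab}$ maps all but one of them bijectively to the children of vertex $t-1$.
- The points are the elements of the tiled torus $\mathbb Z_T^2$, with $\mathit{origin}=(0,0)$ and record $T$ as their $\mathit{top}$-value. Identify $\mathbb Z_T$ with the addresses of the children of vertex $T$. Let $U^i$ be the $i$-th coordinate and $V^i$ its successor. Each horizontal or vertical step gets one element as the common value of $\mathit{fw}_i$ and $\mathit{bw}_i$, holding the three words wired to it.
- Suppose $(a,S)$ holds a word $z$, and $1\le i\le|z|$. The first $i-1$ letters of $z$ form some $v_t$. Add walkers $u_t,\dots,u_1$ with $J(u_j)=v_t$, $X(u_j)=v_j$ and $\mathit{for}_{S,i}(u_t)=a$. For $j\ge2$, put $Y(u_j)=v_{j-1}$ and $\mathit{own}_{S,i}(u_j)=a$, and let $\mathit{rd}(u_j)$ be record $j$. Let $\mathit{out}(u_j)=\mathit{in}(u_{j-1})$ be a fresh element holding $v_t$ in $\mathsf{Fst}$ and $v_{j-1}$ in $\mathsf{Snd}$. Let $\mathit{val}$ map $u_t,\dots,u_2$ bijectively to the children of vertex $t$ other than the $i$-th letter of $z$.

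The last rule is applied once to each triple $(a,S,i)$, including those it creates. An application with parameter $t$ creates only stores that hold words $v_j$ with $j\le t$. Their proper prefixes are addresses of vertices numbered below $t$. So the construction terminates, and the interpretation is finite.

Whenever $(u,R)$ is wired to $(a,S)$ with length $l$, the word $R(u)$ and the word held by $(a,S)$ agree after truncation to $l$ letters. This gives (W1).

Suppose two distinct elements violate (W2), with witnesses $u$ and $u'$. By functionality, they form the set

$$\{e(u),R_i(u)\}=\{\mathit{own}_{S,i}(u'),\mathit{val}(u')\}.$$

Since $S_i$ and $N_i$ are disjoint, $\mathit{own}_{S,i}(u')=e(u)$ and $\mathit{val}(u')=R_i(u)$. But $R_i(u)$ is the $i$-th letter held by $(e(u),S)$, which the fibre omits. So (W2) holds. The remaining axioms hold directly by construction. This proves (b). ∎

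### Proof of Theorem 6

Apply the Fact to a machine with an undecidable language. Given an input $x$, we construct a KB that says the following.

- The role names $p_1,p_2$ are permutations of the domain.
- Each element carries one tile. Tiles are horizontally compatible along $p_1$ and vertically compatible along $p_2$, and $w_x$ is spelled along $p_1$ from an individual $o$.
- For concept names $B_1,B_2$, a $p_i$-step flips membership in $B_i$ and preserves membership in the other.
- $\top\sqsubseteq\exists\mathit{spy}.\{o\}$.

All of this is expressible in $\mathcal{ALCHOIQ}br$. For $\beta\in\{0,1\}^2$, let $C_\beta$ be the corresponding Boolean combination of $B_1$ and $B_2$, and let $\bar\beta$ result from flipping both bits. With $r=p_1^-\cup p_2^-$, add the four local IdCs

$$\mathsf{id}\bigl(C_\beta;\ \mathit{spy},\ r\circ(r|_{C_{\bar\beta}})\bigr).$$

Take a finite model and an element $y\in C_{\bar\beta}$. Both $p_1(p_2(y))$ and $p_2(p_1(y))$ lie in $C_\beta$. Both reach $o$ by the first component and $y$ by the second, so they are equal. Thus $p_1$ and $p_2$ commute, and as before we obtain a tiled torus. Hence the machine accepts $x$.

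Conversely, if the machine accepts $x$, some torus of even side has a tiling with initial condition $w_x$. Let $B_1,B_2$ be the parities of the coordinates. The second component leads from an element $(i,j)$ of $C_\beta$ only to $(i-1,j-1)$, so the IdCs hold.

Finite satisfiability is therefore undecidable. The reduction in the proof of Theorem 5 transfers this to (SV). ∎
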